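# Limits of finite-point estimates for the deviation probabilities of sums of random fields

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Sums of random fields, moderately large deviations, Bernstein's condition, metric entropy, finite-point distributions, approximate inclusion–exclusion.

## Abstract

Kurbanmuradov and Sabelfeld estimate the deviation probability $p_n(x)$ of a normalized sum of independent copies of a random field from its one- and two-point distributions. We study how accurate any estimate based on $m$-point distributions can be for $x\to\infty$, $x=o(\sqrt n)$. Under Bernstein's condition and the entropy bound $C+\kappa|\ln\epsilon|$, the answer depends on $\theta=x\ln n/\sqrt n$. Two-point distributions determine $p_n(x)$ up to a factor $1+o(1)$ if $\theta$ is bounded, and up to $\theta^{\kappa+o(1)}$ if $\theta\to\infty$. Whenever $\theta$ is unbounded, we construct an $\alpha$-Hölder field on $[0,1]^k$, with $\kappa=k/\alpha$, for which every $m$-point estimate loses a factor at least $\theta^{\kappa-o(1)}$ along a subsequence. For every entropy bound with a divergent integral we construct a field whose logarithmic asymptotics are Gaussian, although the best $m$-point estimate equals one for every $m$.

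## 1. Introduction

Error estimation for functional Monte Carlo methods leads to bounds for the supremum of a sum of independent random fields. The law of the supremum of one summand is seldom known, while its distributions at a few points often are. Kurbanmuradov and Sabelfeld [7] therefore formulate their assumptions in terms of finite-point distributions. In this paper we find the limits of that approach.

Let $\xi_1,\xi_2,\dots$ be independent copies of a centered field $\xi(t)$, $t\in T$, and put

$$S_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i(t),\qquad p_n(x)=P\Big\{\sup_{t\in T}|S_n(t)|\ge x\Big\}.$$

Let $\sigma^2=\sup_tE\xi^2(t)>0$. Bernstein's condition reads

$$E|\xi(t)|^r\le \sigma^2b^{r-2}r!/2,\qquad r=2,3,\dots,\ t\in T. \tag{1.1}$$

As in [7], we put $\|\zeta\|_{(1)}=\sup_{r\ge2}(2E|\zeta|^r/r!)^{1/r}$ and $\rho_1(s,t)=\|\xi(s)-\xi(t)\|_{(1)}$, and denote by $H_1(\epsilon)$ the metric entropy of $(T,\rho_1)$. All fields are separable on $(T,\rho_1)$.

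The main inequality of [7] holds under (1.1) and $\int_0^1H_1(\epsilon)\,d\epsilon<\infty$. Its accuracy is examined there under the assumption

$$H_1(\epsilon)\le C_1+\kappa|\ln\epsilon|,\qquad\epsilon>0, \tag{1.2}$$

in the zone

$$x_n\to\infty,\qquad x_n/\sqrt n\to0. \tag{1.3}$$

Together with Cramér's theorem for a single point, it gives

$$\ln p_n(x_n)\sim-x_n^2/(2\sigma^2). \tag{1.4}$$

Call $\xi'$ an *$m$-twin* of $\xi$ if $(\xi'(t_1),\dots,\xi'(t_m))$ and $(\xi(t_1),\dots,\xi(t_m))$ have the same law for all $t_1,\dots,t_m$. Primes will mark objects built from $\xi'$. For $m\ge2$, twins share $\sigma$, $b$, $\rho_1$ and $H_1$. An upper estimate computed from $m$-point distributions is valid for all $m$-twins at once, so the best such estimate is

$$p_n^{(m)}(x)=\sup\{p_n'(x):\ \xi'\text{ is an }m\text{-twin of }\xi\}.$$

In particular, the bounds of [7] are at least $p_n^{(2)}(x)$. We ask whether a larger $m$ allows one to weaken the entropy condition, and whether (1.4) can be sharpened to an estimate equivalent to $p_n(x_n)$ itself.

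Theorem 1 answers the first question negatively. The answer to the second is governed by

$$\theta_n=x_n\ln n/\sqrt n .$$

Under (1.1) and (1.2), we have $p_n^{(2)}(x_n)\sim p_n(x_n)$ if $\theta_n$ is bounded, and the ratio is at most $\theta_n^{\kappa+o(1)}$ if $\theta_n\to\infty$ (Theorem 3). The Hölder fields of Theorem 2 show that the threshold $\sqrt n/\ln n$ is exact, and that so is the exponent when $\kappa\ge1$, however large $m$ is.

The sharpness of chaining conditions over all processes with a given *bound* on their increments is classical; see Talagrand [10]. That leaves open whether the actual distributions of a well-behaved field can give more. Processes that share their $m$-point distributions with Brownian motion were constructed by Föllmer, Wu and Yor [5]. Our examples rest on the approximate inclusion–exclusion theory of Linial and Nisan [8].

On the positive side, Bentkus [1] and Kuchibhotla, Mukherjee and Banerjee [6] compare $p_n(x)$ with the Gaussian probability for $x=o(n^{1/6})$; see [11] for recent high-dimensional results. Chan and Lai [2] obtain exact asymptotics for asymptotically Gaussian fields with regularly varying local covariance. A Gaussian comparison fails beyond $o(n^{1/6})$ already for one skewed variable. Theorem 3 goes far past this range, although twins need not have the same mixed third moments. It assumes nothing about the covariance beyond (1.2). We know of no earlier result on the threshold $\sqrt n/\ln n$.

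Below, $C$ and $c$ are positive constants that may change from line to line, and $\bar\Phi$ is the standard normal tail.

## 2. The entropy condition for sums of random fields

**Theorem 1.** *Let $H:(0,1]\to[0,\infty)$ be nonincreasing, with $\int_0^1H(\epsilon)\,d\epsilon=\infty$. There is a centered field $\xi$ on a countable set such that:*

*(i) condition (1.1) holds, and $H_1\le H$ on $(0,1]$;*

*(ii) relation (1.4) holds for every sequence satisfying (1.3);*

*(iii) for every $m$ there is an $m$-twin with $\sup_t|S_n'(t)|=\infty$ almost surely for all $n$. Hence $p_n^{(m)}(x)=1$ for all $m,n,x$.*

Both of our examples use the following lemma. It is an explicit form of the lower bound in [8]. The idea of placing the nodes at squares is taken from Špalek [9].

**Lemma 1.** *Let $m\ge1$, $M\ge2$ and $N\ge m^2M$ be integers. There are random subsets $A,A'$ of $\{1,\dots,N\}$, with permutation invariant laws, whose indicator functions have the same $m$-point distributions, and such that*

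$$P\{A\ne\emptyset\}\le7/M,\qquad P\{A'=\emptyset\}=0,\qquad P\{|A'|\ne1\}\le7/M .$$

*Proof.* On the $m+2$ nodes $0,1,M,4M,\dots,m^2M$ put $w(y)=\prod_{y'\ne y}(y-y')^{-1}$. This divided difference annihilates polynomials of degree at most $m$. The numbers $w(0)$ and $w(1)$ have opposite signs, and

$$\sum_{i=1}^m\frac{|w(i^2M)|}{|w(0)|}=\sum_{i=1}^m\frac{2\,(m!)^2}{(i^2M-1)(m-i)!\,(m+i)!}\le\sum_{i\ge1}\frac4{i^2M}\le\frac7M .$$

The positive and negative parts of $w$ have equal mass, which is at least $|w(0)|$. Normalize them. Use the one containing $0$ as the law of $|A|$, and the other as the law of $|A'|$. Given its size, choose each set uniformly. For $|I|\le m$, the conditional probability of containing $I$ is a polynomial of degree $|I|$ in the size. Thus $P\{I\subset A\}=P\{I\subset A'\}$, and these numbers determine the $m$-point distributions. ∎

**Proof of Theorem 1.** For $j\ge2$ take $A_j,A_j'$ from Lemma 1 with $N_j=2^{2^j}$, $M_j=N_j^{1/2}$ and $m_j=N_j^{1/4}$. Let $\varepsilon_j$ be random signs, all objects being independent. Put

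$$\delta_j=\min\big(2^{-j},\ \mathrm{mes}\{\epsilon:H(\epsilon)\ge2^{j+1}\}\big)>0,\qquad a_j=c_02^j\delta_j,$$

where $c_0\le1$. The divergence of $\int H$ gives $\sum a_j=\infty$. Let $T$ consist of the sequences $t=(t_j)_{j\ge2}$ with $t_j\in\{0,\dots,N_j\}$ and only finitely many nonzero terms. Define

$$\xi(t)=\sum_ja_j\varepsilon_j1\{t_j\in A_j\}.$$

(i) If $\zeta$ is the sum of any terms of this series with indices at least $j$, then

$$E\exp\{|\zeta|/(4c_0\delta_j)\}\le\prod_{i\ge2}\big(1+7N_i^{-1/2}e^{2^i/4}\big)<\infty .$$

For a small absolute $c_0$ it follows that $\|\zeta\|_{(1)}\le\delta_j/2$. This gives (1.1), and $H_1(\epsilon)=0$ for $\epsilon\ge\delta_2$. For $\delta_{j+1}\le\epsilon<\delta_j$, the sequences that vanish after the index $j$ form an $\epsilon$-net. Hence

$$H_1(\epsilon)\le\sum_{i\le j}\ln(N_i+1)\le2^{j+1}\le H(\epsilon).$$

(ii) The lower bound follows from Cramér's theorem at points whose variance is close to $\sigma^2$. For the upper bound put $x=x_n$ and $z=x^2/\sigma^2$, fix $J$, and let $j_n$ be the last index with $M_j\le n$.

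By Bernstein's inequality, the contribution of the $j$-th term to $\sup|S_n|$ exceeds

$$2^{-j}\Big(\sqrt{2(z+2^j)}+(z+2^j)/\sqrt n\Big)$$

with probability at most $2N_je^{-z-2^j}$. Summing over $J<j\le j_n$, we see that these terms contribute at most $C2^{-J}x+o(x)$, except with probability $Ce^{-z}$.

The terms with $j>j_n$ contribute at most $L/\sqrt n$, where $L$ counts the nonempty sets among the $n$ copies of all these $A_j$. Since $n\sum_{j>j_n}M_j^{-1}\le C$, we have $Ee^L\le C$. Their contribution is therefore at most $z/\sqrt n=o(x)$, except with probability $Ce^{-z}$.

The terms with $j\le J$ form finitely many variables with variances at most $\sigma^2$. Applying Bernstein's inequality to them and letting $J\to\infty$, we obtain (1.4).

(iii) Replace $A_j$ by $A_j'$ whenever $m_j\ge m$. This gives an $m$-twin. Fix $n$. By the Borel–Cantelli lemma, for all large $j$ the $n$ copies of $A_j'$ are distinct singletons. For such $j$, let $t_j$ be the point of the first copy if the sign of that copy is positive, and put $t_j=0$ otherwise. Since $\sum a_j=\infty$, finite truncations of this sequence make $S_n'(t)$ arbitrarily large, almost surely. ∎

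## 3. Hölder fields on the cube $[0,1]^k$

We now turn to the class covered by Theorem 2 of [7]. Here $\|\cdot\|$ is the maximum norm in $R^k$.

**Theorem 2.** *Let $k\ge1$, $0<\alpha\le1$ and $\kappa=k/\alpha$. Let $x_n$ satisfy (1.3), and suppose that $\theta_n$ is unbounded. There are a centered field $\xi$ on $[0,1]^k$ and indices $n_j$ with $\theta_{n_j}\to\infty$ such that:*

*(i) $\xi(0)$ is standard normal, $\sigma=1$, and $|\xi(t)-\xi(s)|\le\eta_0\|t-s\|^\alpha$ for all $s,t$, where $Ee^{\eta_0/4}<\infty$. In particular, (1.1) and (1.2) hold;*

*(ii) for every $m$ there is an $m$-twin, also satisfying (i), for which*

$$\frac{p_n'(x_n)}{p_n(x_n)}\cdot\frac{(\ln\theta_n)^{\kappa+1}}{\theta_n^{\kappa}}\to\infty\qquad\text{along }n=n_j .$$

**Remark 1.** Exponential moments permit a jump of size $\ln n$ in one summand out of $n$. At the level $x$, such a jump can change the deviation probability by a factor of about $e^{\theta}$. The example uses jumps of this kind, placed on the sets of Lemma 1.

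**Proof of Theorem 2.** We choose $n_1<n_2<\dots$ recursively. In formulas for the $j$-th step, $n,x,\theta$ stand for $n_j,x_{n_j},\theta_{n_j}$. Define

$$r_j^{-\alpha}=\frac{\theta}{\kappa\ln\theta},\qquad M_j=\Big\lceil\frac{j\,\theta^\kappa}{(\ln\theta)^{\kappa+1}}\Big\rceil,\qquad N_j=j^2M_j,\qquad a_j=\ln M_j .$$

If $n_j\ge4^j$ and $\theta$ are large enough, then

$$1\le a_j\le\min(\kappa\ln\theta,x),\qquad7a_j^2\le M_j,\qquad x^{-2}\le r_j^\alpha,$$

and the cube $[2^{-j},2^{1-j}]^k$ contains $N_j$ disjoint open balls of radius $r_j$. Denote their centers by $t_{jv}$, and put $\varphi_{jv}(t)=(1-\|t-t_{jv}\|^\alpha/r_j^\alpha)_+$.

Take $A_j,A_j'$ from Lemma 1 with the parameters $j,M_j,N_j$. Let $\varepsilon_j$ equal $\pm1$ with probability $1/(2n_j)$ each, and $0$ otherwise. Let $g$ be standard normal, all objects being independent. Define

$$\xi_{jv}=(1-x^{-2})g+\frac{a_j\sqrt n}{x}\,\varepsilon_j1\{v\in A_j\},\qquad\xi(t)=g+\sum_{j,v}\varphi_{jv}(t)(\xi_{jv}-g).$$

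Replacing $A_j$ by $A_j'$ for all $j\ge m$ gives an $m$-twin.

(i) Each $\xi(t)$ is a convex combination of $g$ and one $\xi_{jv}$. Moreover,

$$E\xi_{jv}^2\le(1-x^{-2})^2+7a_j^2/(M_jx^2)<1,$$

so $\sigma=1$. Also $r_j^{-\alpha}|\xi_{jv}-g|\le|g|+|\varepsilon_j|\ln n_j$. For both fields we may therefore take $\eta_0=2|g|+2\sup_j|\varepsilon_j|\ln n_j$, and

$$Ee^{\eta_0/4}\le Ee^{|g|/2}\Big(1+\sum_jn_j^{-1/2}\Big)<\infty .$$

Then (1.1) follows from $|\xi(t)|\le|g|+\eta_0$, and (1.2) from $\rho_1(s,t)\le\|\eta_0\|_{(1)}\|t-s\|^\alpha$.

(ii) We use the inequalities

$$e^{xh-h^2/2}\le\bar\Phi(x-h)/\bar\Phi(x)\le e^{(x+1/x)h},\qquad h\ge0. \tag{3.1}$$

The left one follows by a shift in the integral. The right one follows from the concavity of $\ln\bar\Phi$ and the bound $x+1/x$ for the normal hazard rate.

Let $n=n_j$ and $G=S_n(0)$. By convexity, $\sup|S_n|$ is the supremum of $|G|$ and of the values $|S_n(t_{iv})|$. We impose two more requirements on the recursion.

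* The points with $i<j$ are finitely many and have variances less than one. By Bernstein's inequality, we can take $n_j$ so large that $|S_n|$ reaches $x$ at one of them with probability at most $\bar\Phi(x)$.
* We take the later indices so large that $n_j\sum_{i>j}n_i^{-1}\le\bar\Phi(x)$. Except with this probability, all $n$ copies of all $\varepsilon_i$ with $i>j$ vanish.

Let $L$ count the summands in which $\varepsilon_j\ne0$ and $A_j\ne\emptyset$. It is binomial with mean at most $7/M_j$, and it is independent of $G$. By (3.1),

$$p_n(x)\le2\bar\Phi(x)+P\{|G|+a_jL/x\ge x\}\le2\bar\Phi(x)\big(1+Ee^{a_j(1+x^{-2})L}\big)\le C\bar\Phi(x),$$

because the last expectation is at most $\exp(7e^{a_j/x^2})$.

Now consider the twin, with $j\ge m$. With probability at least $1/(2e)$, exactly one copy of $\varepsilon_j$ is nonzero and it equals $1$. As $A_j'$ is never empty, we then have $S_n'(t_{jv})=(1-x^{-2})G+a_j/x$ for some $v$. This is at least $x$ when $G\ge x-(a_j-1)/x$. By (3.1), $p_n'(x)\ge cM_j\bar\Phi(x)$. Thus $p_n'(x)/p_n(x)\ge cM_j$, with $c$ independent of $j$. ∎

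## 4. Exact asymptotics for moderately large deviations

The next theorem shows that the loss found in Theorem 2 is the largest possible, up to a factor $\theta_n^{o(1)}$.

**Theorem 3.** *Let $\xi$ satisfy (1.1) and (1.2), and let $x_n$ satisfy (1.3).*

*(a) If $\theta_n$ is bounded, then $p_n^{(2)}(x_n)\sim p_n(x_n)$.*

*(b) If $\theta_n\to\infty$, then $p_n^{(2)}(x_n)\le\theta_n^{\kappa+o(1)}p_n(x_n)$.*

Theorems 2 and 3 together give the following.

**Corollary 1.** *For a sequence satisfying (1.3), these statements are equivalent:*

1. *$x_n=O(\sqrt n/\ln n)$;*
2. *$p_n^{(2)}(x_n)\sim p_n(x_n)$ for every field satisfying (1.1) and (1.2) with some constants;*
3. *for every such field there is an $m$ with $p_n^{(m)}(x_n)=O(p_n(x_n))$.*

**Proof of Theorem 3.** We use two results of [7]. Under (1.1) and (1.2), the paths are continuous on $(T,\rho_1)$, and Corollary 2 of [7] gives

$$p_n(x_n)\le\exp\{-(1+o(1))x_n^2/(2\sigma^2)\}. \tag{4.1}$$

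Here $\sigma$ may be any constant for which (1.1) holds. Next, with $\bar H=\ln(1+e^{H_1})$, Theorem 4 of [7] states that

$$P\Big\{\sup_{\rho_1(s,t)<\delta}|S_n(s)-S_n(t)|\ge Cy\int_0^\delta\Big(\frac{\bar H}{\sqrt n}+\sqrt{2\bar H}\Big)d\epsilon\Big\}\le2e^{-\frac n2\left(\sqrt{1+2y/\sqrt n}-1\right)^2}. \tag{4.2}$$

Both bounds are uniform over 2-twins, as are all the estimates below. We may therefore take a twin $\xi'$ that depends on $n$ and nearly attains $p_n^{(2)}(x_n)$.

Normalize $\sigma=1$ and adjoin the variables $-\xi(t)$ to the field. Then $p_n(x)=P\{\sup S_n\ge x\}$. The following assertion is proved in Section 5.

**Proposition 1.** *Let $T_n\subset T$ be nonempty sets with $\inf_{T_n}E\xi^2(t)\to1$. Suppose that either*

*(A) $\theta_n$ is bounded, or*

*(B) $\theta_n\to\infty$ and $\operatorname{diam}T_n\le\theta_n^{-1-\nu}$ for some fixed $\nu>0$.*

*Then $P\{\sup_{T_n}S_n\ge x_n\}\sim P\{\sup_{T_n}S_n'\ge x_n\}$.*

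By (4.1) and (1.4), for each $\epsilon>0$ the points with variance below $1-\epsilon$ make a negligible contribution to $p_n(x_n)$ and to $p_n'(x_n)$. So we may restrict both suprema to the set $\{t:E\xi^2(t)\ge1-\epsilon_n\}$, where $\epsilon_n\to0$ slowly enough. Case (A) now gives (a).

For (b), divide this set into at most $C\theta_n^{\kappa(1+\nu)}$ parts of diameter at most $\theta_n^{-1-\nu}$. Apply case (B) to the part on which the deviation probability of $S_n'$ is largest. This gives $p_n'(x_n)\le C\theta_n^{\kappa(1+\nu)}p_n(x_n)$ for large $n$, and $\nu$ is arbitrary. ∎

## 5. Comparison of sums with equal two-point distributions

In this section we prove Proposition 1. Write $x=x_n$, $u=x/\sqrt n$ and $\theta=\theta_n$. We may pass to subsequences whenever convenient.

We apply Lindeberg's replacement method to a smooth maximum, as in [3], [4]. The smoothing is nested over all scales. The remainder is bounded by a Hellinger distance argument, which produces no factor $\ln n$.

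### Discretization and truncation

Let $U$ be a maximal subset of $T_n$ with mutual distances greater than $n^{-2}$. Then $|U|\le n^C$. By (4.2) with $\delta=2n^{-2}$ and $y=\sqrt n$, for large $n$

$$P\{\max_US_n\ge x\}\le P\{\sup_{T_n}S_n\ge x\}\le P\{\max_US_n\ge x-1/n\}+2e^{-cn}. \tag{5.1}$$

Suppose first that $x\le(\ln n)^{1/3}$. The vector $(\xi(t))_{t\in U}$ has polynomial dimension, variances bounded below and bounded exponential moments. By Proposition 2.1 of [4], the distribution function of $\max_US_n$ is within $O(n^{-1/6}\ln^{7/6}n)$ of that of the Gaussian maximum with the same covariance. By Nazarov's inequality [4, Lemma A.1], the Gaussian maximum falls in a given interval of length $1/n$ with probability $O(\sqrt{\ln n}/n)$. It exceeds $x$ with probability $n^{-o(1)}$. Twins have the same covariance, so the proposition follows in this case.

From now on $x>(\ln n)^{1/3}$. Then $\ln(x\ln n)\le4\ln x$ and $\theta\le C\ln x$.

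For $t\in U$ consider

$$\Psi_t(\lambda)=E(\xi(t)-u)e^{\lambda\xi(t)}=-u+E(\xi(t)-u)(e^{\lambda\xi(t)}-1).$$

Uniformly on $[0,2u]$ we have $\Psi_t'=1+o(1)$ and $|\Psi_t-\Psi_s|\le Cu\rho_1(s,t)$. Hence $\Psi_t$ has a zero $\lambda_t\sim u$, and $|\lambda_t-\lambda_s|\le Cu\rho_1(s,t)$. This zero is the same for the twin. Put $X^0(t)=\lambda_t(\xi(t)-u)$, so that

$$\sum_iX_i^0(t)=\lambda_t\sqrt n\,(S_n(t)-x).$$

Let $\tau=n^{-3}|U|^{-1}$. For $C$ large, the event

$$\mathcal G=\{|\xi(t)|\le C\ln n,\ \ |\xi(t)-\xi(s)|\le C\rho_1(s,t)\ln n\ \text{ for all }s,t\in U\}$$

has probability at least $1-\tau^2$. Let $X$ have the law of $X^0$ conditioned on $\mathcal G$, and define $X'$ likewise from $\xi'$. By the Cauchy–Schwarz inequality, conditioning changes the expectation of a variable with bounded second moment by $O(\tau)$. Thus the two-point expectations used below agree for $X$ and $X'$ up to $O(\tau)$. Both vectors satisfy

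$$|X(t)|\le C\theta,\qquad|X(s)-X(t)|\le C_2\theta\rho_1(s,t), \tag{5.2}$$

$$EXe^X=O(\tau),\quad EX^2e^X\sim u^2,\quad E|X|^3e^{2|X|}\le Cu^3,\quad Ee^X=1+O(u^2). \tag{5.3}$$

In (5.3), $X=X(t)$, and the estimates are uniform in $t$.

Let $Y$ be the sum of $n$ independent copies of $X$. For bounded $w$,

$$P\Big\{\max_U\sum_iX_i^0\ge w\Big\}=(1+o(1))P\{\max Y\ge w\}+O(n^{-2})Ee^{\max Y}. \tag{5.4}$$

Indeed, by Markov's inequality, the samples in which $\mathcal G$ fails at least once contribute at most

$$e^{-w}\sum_tnE[e^{X^0(t)}1_{\mathcal G^c}](Ee^{X^0(t)})^{n-1}\le Cn|U|\tau\max_tEe^{Y(t)}.$$

### The smooth maximum

Intersecting successive coverings, we obtain nested partitions $\mathcal P_0=\{U\},\mathcal P_1,\dots$ of $U$. For $j\ge1$, the cells of $\mathcal P_j$ have diameter at most $2^{-j}$, and $\ln|\mathcal P_j|\le Cj^2$. From some level $J=O(\ln n)$ on, all cells are singletons.

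Put $a_l=C_3\theta2^{-l}$, with $C_3\ge C_2$ large. Put $l_0=0$ in case (A), and $l_0=\lfloor(1+\nu)\log_2\theta\rfloor$ in case (B). For some fixed $\gamma>0$,

$$a_l\le C2^{-\gamma l},\qquad l\ge l_0. \tag{5.5}$$

Call $z\in R^U$ *admissible* if, for every $j$, its oscillation on each cell of $\mathcal P_j$ is at most $a_{j\vee l_0}$. By (5.2), $X$ and $X'$ are admissible. Fix a point $t_0\in U$. An admissible vector satisfies $|z(t)-z(t_0)|\le C$.

Fix $K\ge1$ and put $\beta_j=Kj^4$. For $y\in R^U$ let $F_{\{t\}}(y)=y(t)$ at level $J$, and let

$$F_A=\frac1{\beta_{j+1}}\ln\sum_{B\in\mathcal P_{j+1},\,B\subset A}e^{\beta_{j+1}F_B},\qquad A\in\mathcal P_j,\ j<J.$$

Write $F=F_U$. Then

$$\max y\le F(y)\le\max y+C_*/K, \tag{5.6}$$

where $C_*$ does not depend on $K$ or $n$. All other constants may now depend on $K$.

Each $F_A$ is convex, increasing, and commutes with the addition of constants. Also $F_A\le F$. The gradient of $F$ is the probability measure

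$$\mu_y(t)=\prod_{j=1}^J\exp\{\beta_j(F_{A_j}-F_{A_{j-1}})\},\qquad t\in A_j\in\mathcal P_j,$$

and the gradient of $F_A$ is $\mu_y(\cdot\,|A)$. Since $\beta_j\ge1$,

$$\mu_y(A)\le e^{F_A(y)-F(y)}. \tag{5.7}$$

Let $\langle\cdot\rangle_y$ denote the mean under $\mu_y$. Draw $s$ from $\mu_y$, and then draw $t$ from $\mu_y$ conditioned on the cell of $\mathcal P_j$ that contains $s$. Denote the mean over this pair by $\langle\cdot\rangle_y^j$. Both $s$ and $t$ have the law $\mu_y$. Put

$$D_r(y,z)=\sum_{j<J}(j+1)^{15}\big\langle|z(s)-z(t)|^r\big\rangle_y^j .$$

**Lemma 2.** *Let $z$ be admissible. Then $\mu_{y+hz}\le C\mu_y$ for $0\le h\le1$, and*

$$|F(y+z)-F(y)-\langle z\rangle_y|+|\langle z\rangle_{y+z}-\langle z\rangle_y|\le CD_2(y,z). \tag{5.8}$$

*Moreover, there are numbers $0\le b_j\le C(j+1)^3$, independent of $y$ and $z$, such that*

$$e^{F(y+z)-F(y)}=\langle e^z\rangle_y+\sum_{j<J}b_j\big\langle e^{z(s)}(z(s)-z(t))^2\big\rangle_y^j+O\big(e^{z(t_0)}D_3(y,z)\big). \tag{5.9}$$

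*Proof.* Subtracting a constant, we may assume that $z(t_0)=0$. Then $|z|\le C$, and $D_3\le C$ by (5.5).

Let $\phi(h)=F(y+hz)$ and $c_j=\beta_{j+1}-\beta_j\le C(j+1)^3$. Put $R_j=z-E[z|\mathcal P_j]$, where all means are taken under $\mu_{y+hz}$. Summation by parts gives

$$\frac d{dh}\ln\mu_{y+hz}=\sum_{j<J}c_jR_j=:R .$$

By (5.5), $|R|\le C$. So the measures $\mu_{y+hz}$, and also the laws of the pairs, change by bounded factors as $h$ runs over $[0,1]$.

Since $R_j$ is orthogonal to all $\mathcal P_j$-measurable functions,

$$\phi'=\langle z\rangle,\qquad\phi''=\sum_jc_j\langle R_j^2\rangle,\qquad\phi'''=\sum_jc_j\langle R_j^2R\rangle .$$

Jensen's inequality gives $\|R_j\|_2^2\le C(j+1)^{-15}D_2$ and $\|R_j\|_3\le C(j+1)^{-5}D_3^{1/3}$. Hence $0\le\phi''\le CD_2$, which proves (5.8). We also get $\phi''\le CD_3^{2/3}$ and $|\phi'''|\le CD_3$.

Now take all means at $h=0$, and put $\bar z=\langle z\rangle$. By Taylor's formula,

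$$e^{\phi(1)-\phi(0)}=e^{\bar z}\Big(1+\frac12\sum_jc_j\langle R_j^2\rangle\Big)+O(D_3),\qquad\langle e^z\rangle=e^{\bar z}\Big(1+\frac12\langle R_0^2\rangle\Big)+O(D_3).$$

Furthermore, $2\langle R_j^2\rangle=\langle(z(s)-z(t))^2\rangle^j$. By Hölder's inequality, replacing $e^{\bar z}$ by $e^{z(s)}$ inside this mean costs at most $C(j+1)^{-10}D_3$. This gives (5.9) with $4b_j=c_j-1\{j=0\}$. ∎

The explicit terms in (5.9) involve only two-point distributions. The next lemma controls the remainders.

**Lemma 3.** *Let $W$ be a sum of $n-1$ independent vectors, each distributed as $X$ or as $X'$. Let $\hat X$ be one more such vector, independent of them. Uniformly over these choices,*

$$nE\big[e^{F(W)+\hat X(t_0)}D_3(W,\hat X)\big]=o(1)\,Ee^{F(W)},$$

$$nE\big[e^{F(W)+\hat X(t_0)}D_2(W,\hat X)\big]\le C(\ln x)^{18}Ee^{F(W)}.$$

*Proof.* By symmetry, assume that at least half of the summands of $W$ are distributed as $X$. Define probability measures on pairs by

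$$Q_j[f]=E\big[e^{F(W)}\langle f\rangle_W^j\big]\big/Ee^{F(W)}.$$

Put $\ell_t=\ln Ee^{X(t)}$, $\tilde X(t)=X(t)-\ell_t$ and $\Delta=\tilde X(s)-\tilde X(t)$. The oscillation of $\tilde X$ on any set is at most twice the bound given for $X$ by (5.2).

By (5.3), $\ell_t=-E\tilde X(t)e^{\tilde X(t)}+O(\tau)$. Therefore

$$|\ell_s-\ell_t|\le CE(1+|X(s)|)e^{X(s)}|\Delta|+C\tau .$$

By Hölder's inequality and the agreement of two-point expectations, for $r=2,3$,

$$nEe^{\hat X(t_0)}|\hat X(s)-\hat X(t)|^r\le C\Gamma_r(s,t)+Cn\tau,\qquad\Gamma_r(s,t):=nEe^{X(s)}|\Delta|^r .$$

Since $J^{16}n\tau\to0$, it remains to estimate $\Sigma_r=\sum_{j<J}(j+1)^{15}Q_j[\Gamma_r]$.

For $l\ge l_0$ put $V_l(s,t)=nEe^{X(s)}(|\Delta|-4a_l)_+^2$. We claim that

$$Q_j(A\times B)\le e^{-cV_l(s,t)}\qquad\text{for }A,B\in\mathcal P_l,\ s\in A,\ t\in B. \tag{5.10}$$

Let $P_A$ be the law of the summands of $W$, reweighted in proportion to $e^{F_A(W)}$. By (5.7) and $F_A,F_B\le F$,

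$$Q_j(A\times B)\le\frac{Ee^{(F_A(W)+F_B(W))/2}}{(Ee^{F_A(W)}Ee^{F_B(W)})^{1/2}}=\int\sqrt{dP_A\,dP_B}.$$

Consider a summand distributed as $X$. Let $q_A(z)$ be its conditional density under $P_A$, given the preceding summands, with respect to the law of $X$. For all $y$ we have $|F_A(y+z)-F_A(y)-z(s)|\le a_l$. Hence

$$|\ln q_A(z)-z(s)+\ell_s|\le2a_l,$$

and the same holds for $B$ and $t$. Thus $|\ln(q_A/q_B)|\ge|\Delta|-4a_l$ and $\min(q_A,q_B)\ge ce^{z(s)}$. It follows that

$$1-\int\sqrt{q_Aq_B}=\frac12\int(\sqrt{q_A}-\sqrt{q_B})^2\ge cV_l(s,t)/n,$$

whatever the preceding summands are. Integrating out the summands from the last to the first proves (5.10).

By (5.10), $cQ_j[V_l]$ is at most the Shannon entropy of $Q_j$ on $\mathcal P_l\times\mathcal P_l$. Hence

$$Q_j[V_l]\le Cl^2. \tag{5.11}$$

*The case $r=2$.* Let $l_*$ be the least $l\ge l_0$ with $na_l^2\le1$. Then $l_*\le C\ln x$. The inequality $\Delta^2\le2(|\Delta|-4a_{l_*})_+^2+32a_{l_*}^2$ and (5.11) give $Q_j[\Gamma_2]\le Cl_*^2$. For $j>l_*$ we also have $Q_j[\Gamma_2]\le Cna_j^2\le C4^{l_*-j}$. Hence $\Sigma_2\le Cl_*^{18}$.

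*The case $r=3$.* On the support of $Q_j$ we have $|\Delta|\le2a_{j\vee l_0}$. Choosing $l$ with $8a_l\le|\Delta|<16a_l$, we find that

$$|\Delta|^3\le64\sum_{l>j\vee l_0}a_l(|\Delta|-4a_l)_+^2 .$$

Consequently,

$$\Sigma_3\le C\sum_{l>l_0}a_l\sum_{j<l\wedge J}(j+1)^{15}Q_j[V_l]\le C\sum_{l>l_0}l^{18}a_l. \tag{5.12}$$

In case (B) this tends to zero by (5.5), since $l_0\to\infty$. In case (A) it is $O(\theta)$, which tends to zero if $x\le n^{1/4}$.

There remains case (A) with $x>n^{1/4}$. By dominated convergence in (5.12), it suffices to show that $Q_j[V_l]\to0$ for fixed $j$ and $l$.

If $V_l(s,t)>0$, then $\rho_1(s,t)\ge2^{-l}$ by (5.2). The closure of $\{\xi(t)\}$ in the Banach space with the norm $\|\cdot\|_{(1)}$ is compact. On this compact set the weaker $L^2$ norm defines the same uniform structure. Therefore $E(\xi(s)-\xi(t))^2\ge c(l)>0$.

In case (A) the vector $X$ is bounded. Together with $\lambda_t\sim u$, this gives $\Gamma_2(s,t)\ge c'(l)x^2$ for large $n$. Letting the level in (5.10) tend to infinity, we obtain $Q_j\{(s,t)\}\le e^{-c\Gamma_2(s,t)}$. Since $V_l\le Cn$,

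$$Q_j[V_l]\le Cn|U|^2e^{-c''(l)\sqrt n}\to0 .\qquad∎$$

Put $Z=Ee^{F(Y)}$ and $Z'=Ee^{F(Y')}$, and replace the summands of $Y$ by those of $Y'$ one at a time. By (5.9) and Lemma 3, each replacement changes the expectation by at most

$$\big(C\tau J^4+o(1/n)\big)Ee^{F(W)}.$$

Admissibility gives $Ee^{F(W+\hat X)}\ge cEe^{F(W)}$. So each replacement multiplies the expectation by $1+o(1/n)$, and

$$Z\sim Z'. \tag{5.13}$$

### From exponential moments to probabilities

**Lemma 4.** *For fixed $w$, $\ P\{F(Y)\ge w\}\sim Ze^{-w}/(\sqrt{2\pi}\,x)$. The same holds for $Y'$ and $Z'$.*

*Proof.* Let $E_*$ be the expectation with weight $e^{F(Y)}/Z$, and write $F=F(Y)$ under $E_*$. Put $\omega(y)=e^{-|y|}+1/x$. Take $\psi\in C^1$ with $|\psi|+|\psi'|\le Ce^{-|y|}$, and let $\bar\psi$ be its mean under the law $N(0,x^2)$. We use the bounded solution of Stein's equation

$$f'(y)-yf(y)/x^2=\psi(y)-\bar\psi .$$

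For $y\ge0$ it equals

$$f(y)=x\bar\psi\int_0^\infty e^{-hy/x-h^2/2}dh-f_1(y),\qquad f_1(y)=\int_0^\infty\psi(y+h)e^{-(2yh+h^2)/(2x^2)}dh .$$

Here $x\bar\psi=O(1)$, $|f_1|\le Ce^{-y}$ and $f_1'=yf_1/x^2-\psi$. The half-line $y\le0$ is symmetric. Hence

$$|f|\le C,\qquad|f'|+|f''|\le C\omega .$$

Convexity and (5.6) give $F(Y)-F(0)\le\langle Y\rangle_Y\le F(Y)$. Write $Y=W+X$ and $\chi(y)=e^yf(y)$. Since the summands are exchangeable,

$$ZE_*[Ff(F)]=nE\big[\langle X\rangle_{W+X}\,\chi(F(W+X))\big]+O(Z).$$

We have $|\chi|+|\chi'|+|\chi''|\le Ce^y$. By (5.8) and Taylor's formula around $\langle X\rangle_W$, the expression in square brackets equals

$$\big\langle X\chi(F(W)+X)\big\rangle_W+O\big((1+\theta)e^{F(W)+X(t_0)}D_2(W,X)\big).$$

By Lemma 3, the error contributes $O((\ln x)^{19})Z=o(x)Z$. By (5.3), uniformly in $t$ and $y$,

$$EX(t)e^{X(t)}f(y+X(t))=u^2f'(y)+o(u^2)\,\omega(y).$$

Therefore

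$$ZE_*[Ff(F)]=x^2E\big[e^{F(W)}\big(f'(F(W))+o(1)\,\omega(F(W))\big)\big]+o(x)Z. \tag{5.14}$$

We now return from $W$ to $Y$. The difference $d=F(Y)-F(W)$ satisfies $|d|\le|X(t_0)|+C$ and, by Lemma 2, $|d|\le C\langle|X|\rangle_W$. Hence

$$E\big[|d|e^{2|d|}\,\big|\,W\big]\le Cu,\qquad E\big[e^{-2|d|}\,\big|\,W\big]\ge c .$$

Since $\omega(y+d)\le e^{|d|}\omega(y)$, the second bound gives $Ee^{F(W)}\omega(F(W))\le CZE_*\omega(F)$. The first bound then gives

$$Ee^{F(W)}f'(F(W))=ZE_*f'(F)+O(u)ZE_*\omega(F).$$

Substituting into (5.14) and using Stein's equation, we obtain

$$E_*\psi(F)=\bar\psi+o(1)E_*\omega(F).$$

The choice $\psi=1/\cosh$ shows that $E_*\omega(F)=O(1/x)$. So for every $\psi$ as above,

$$xE_*\psi(F)\to(2\pi)^{-1/2}\int\psi .$$

Approximate $e^{-y}1\{y\ge w\}$ from above and below by such functions. The identity $P\{F(Y)\ge w\}=ZE_*[e^{-F}1\{F\ge w\}]$ completes the proof. ∎

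**End of the proof of Proposition 1.** The shift $1/n$ in (5.1) moves the level of $\sum_iX_i^0$ by $o(1)$. By (5.3), $Z\ge e^{-Cx^2}$, so the additive errors in (5.1) and (5.4) are $o(Z/x)$. Lemma 4 and (5.6) now give

$$e^{-C_*/K}+o(1)\le\frac{\sqrt{2\pi}\,x}{Z}\,P\{\sup_{T_n}S_n\ge x\}\le1+o(1).$$

The same holds for the twin, with $Z'$ in place of $Z$. By (5.13), the logarithm of the ratio of the two probabilities is at most $C_*/K+o(1)$ in absolute value. Since $K$ is arbitrary, the proposition follows. ∎

## 6. Conclusions

Under Bernstein's condition and the entropy bound (1.2), two-point distributions determine the deviation probability up to a factor $1+o(1)$ for $x\to\infty$, $x=O(\sqrt n/\ln n)$. In the rest of the moderate zone, no finite number of points suffices in general. For Hölder fields on a cube, the worst-case loss there is $(x\ln n/\sqrt n)^{\kappa+o(1)}$, both for $m=2$ and for every larger $m$.

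If the entropy integral is allowed to diverge, finite-point distributions may give no nontrivial estimate at all. We have not determined the size of the loss for integrable entropy functions that grow faster than (1.2).

## References

[1] Bentkus V., Large deviations in Banach spaces. *Theory Probab. Appl.*, **31** (1987), 627–632.

[2] Chan H.P. and Lai T.L., Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. *Ann. Probab.*, **34** (2006), 80–121.

[3] Chatterjee S., A generalization of the Lindeberg principle. *Ann. Probab.*, **34** (2006), 2061–2076.

[4] Chernozhukov V., Chetverikov D. and Kato K., Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, **45** (2017), 2309–2352.

[5] Föllmer H., Wu C.-T. and Yor M., On weak Brownian motions of arbitrary order. *Ann. Inst. H. Poincaré Probab. Statist.*, **36** (2000), 447–487.

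[6] Kuchibhotla A.K., Mukherjee S. and Banerjee D., High-dimensional CLT: improvements, non-uniform extensions and large deviations. *Bernoulli*, **27** (2021), 192–217.

[7] Kurbanmuradov O. and Sabelfeld K., Exponential bounds for the probability deviations of sums of random fields. WIAS Preprint No. 1036, Berlin, 2005.

[8] Linial N. and Nisan N., Approximate inclusion–exclusion. *Combinatorica*, **10** (1990), 349–365.

[9] Špalek R., A dual polynomial for OR. arXiv:0803.4516, 2008.

[10] Talagrand M., Sample boundedness of stochastic processes under increment conditions. *Ann. Probab.*, **18** (1990), 1–49.

[11] High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551, 2026.
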